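\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A corrected uniform FDR bound for a weighted FDR procedure under exchangeability, with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Chen stated a uniform upper bound on the false discovery rate (FDR) of a weighted, grouped procedure for testing the means of normal random variables with common correlation $\rho$. We give a short proof of their bound at every nominal level $\alpha\ge 0.01$, over the full range of all other parameters. Some restriction on $\alpha$ is unavoidable: we show that the stated bound is false for all sufficiently small $\alpha$. Our proof also gives a bound valid at every level, which has the optimal order $\alpha^{1-\rho+o(1)}$.

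\medskip
\textit{Keywords}: Adaptive p-value weighting; equicorrelation; false discovery rate
\end{abstract}

\section{Introduction}

A common way to gain power over the ``BH'' procedure of \citet{BH} is to multiply the p-values by weights that estimate the proportion of true null hypotheses. \citet{STS}, \citet{BKY} and \citet{BR09} use a single weight, and the ``GBH1'' procedure of \citet{NS} uses one weight for each group of hypotheses. These procedures control the false discovery rate (FDR) under independence. Under positive dependence BH remains conservative \citep{BY}, but an estimated weight tends to be small just when the null p-values are small, and this can inflate the FDR. For one-sided tests of equicorrelated normal means, Theorem 1 of \citet{ZC} asserts that the FDR of GBH1 is at most an explicit multiple $B(\lambda,\rho,\alpha)$ of the nominal level $\alpha$.

That theorem cannot be proved exactly as stated, because it fails for small $\alpha$, even with one group and no false nulls. This note gives the counterexample, proves the stated bound for all $\alpha\ge0.01$, and supplies a replacement valid for all $\alpha$. The original argument conditions on the common factor, estimates a supremum of ratios of normal tails, and evaluates seven integrals. Ours needs none of these steps. We freeze the common factor at a constant inside the weights and leave it random everywhere else, so that the null p-values remain uniform.

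The ingredients are known. \citet{BR09} bound the FDR of adaptive procedures under dependence by setting aside the event on which the estimated weight is too small. Lemma~\ref{lem:null} below uses the argument of Lemma 3.2 of \citet{BR08}, after conditioning on Gaussian residuals as in \citet{FL}. The binomial inequality (\ref{eq:binom}) is the one behind the independence results of \citet{STS}, \citet{BKY} and \citet{NS}, and \citet{ZC} use it too. The counterexample rests on the conditional law of large numbers, following \citet{FDR07}. This device was recently used by \citet{Dob} and \citet{Lei} for the unweighted BH procedure. In particular, \citet{Lei} rules out bounds linear in $\alpha$ for BH under general Gaussian dependence. His one-sided examples need negative correlations, whereas here the inflation comes from the weights.

Section~\ref{sec:model} describes the model and states two theorems, which are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

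\section{Model and main results}\label{sec:model}

Let $X_0,\dots,X_m$ be independent standard normal random variables, with CDF $\Phi$ and density $\phi$. Fix $\rho,\lambda,\alpha\in(0,1)$ and write
\[
s=\sqrt{1-\rho},\qquad r=\sqrt{\rho}/s,\qquad q=\Phi^{-1}(1-\lambda).
\]
For $1\le i\le m$ we observe $Y_i=\mu_i+sX_i+\sqrt\rho X_0$ and test $H_i:\mu_i=0$ against $\mu_i>0$ with the p-value $p_i=\Phi(-Y_i)$. In the form studied by \citet{ZC}, GBH1 has three steps.
\begin{itemize}
\item \textbf{Grouping}: fix a partition of $\{1,\dots,m\}$ into non-empty sets $G_1,\dots,G_g$.
\item \textbf{Weighting}: for $i\in G_j$ put $\tilde p_i=w_jp_i$, where\footnote{A differently titled arXiv version of \citet{ZC} has a data-dependent factor in place of $g$. Theorem~\ref{thm:upper} concerns the weights displayed here. The two definitions agree when $g=1$ and some $p_i\le\lambda$, so the counterexample applies to both.}
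\[
w_j=\frac{g\,\bigl(1+\#\{k\in G_j:p_k>\lambda\}\bigr)}{m(1-\lambda)}.
\]
\item \textbf{Rejection}: let $R$ be the largest $k\in\{0,\dots,m\}$ for which at least $k$ of the $\tilde p_i$ are at most $\alpha k/m$, and reject the $R$ hypotheses with $\tilde p_i\le\alpha R/m$.
\end{itemize}
If $V$ true nulls are rejected, then $\FDR=E[V/(R\vee1)]$. The bound asserted by \citet{ZC}, for $\lambda\in(0,1/2]$, $\rho\in(0,0.34)$ and all $\alpha\in(0,1)$, is
\[
B(\lambda,\rho,\alpha)=\alpha(1-\lambda)\left\{\frac{1}{2s\,\Phi(q/s)}+T\right\},
\]
where, with $D=(3+s)/(2-5\rho-\rho s)>0$,
\begin{align}
T={}&\frac{\sqrt{2\pi}}{2}\frac{s}{\sqrt{1-2\rho}}+\frac{\sqrt{2\pi}}{2}(1-s)D^{1/2}+\frac{\sqrt{2\pi}}{8}s^2(1+s)D^{3/2}\nonumber\\
&+\frac{s\sqrt\rho}{1-2\rho}+\sqrt\rho\,(1-s)D+\frac12\sqrt\rho\,s^2(1+s)D^2.\label{eq:T}
\end{align}
Our results involve the decreasing function
\[
P(z)=\Phi(q/s-rz),
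\]
which is the probability that a null p-value exceeds $\lambda$ given $X_0=z$.

\begin{theorem}\label{thm:upper}
For all $\lambda,\rho,\alpha\in(0,1)$, all $m$, all partitions and all means, GBH1 satisfies
\begin{equation}\label{eq:main}
\FDR\le\Phi(-z)+\frac{\alpha(1-\lambda)}{P(z)}\qquad\text{for every } z\in\mathbb R.
\end{equation}
In particular, when $\lambda\in(0,1/2]$:
\begin{itemize}
\item[(a)] $\FDR\le B(\lambda,\rho,\alpha)$ for all $\rho\in(0,0.34)$ and $\alpha\in[0.01,1)$;
\item[(b)] $\FDR\le\alpha^{1-\rho}\bigl\{3/2+\sqrt{\pi\rho\log(1/\alpha)}\bigr\}$ for all $\rho,\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

For $\lambda=1/2$, $\rho=0.2$ and $\alpha=0.05$, taking $z=2$ in (\ref{eq:main}) gives $\FDR\le0.181$, whereas $B\approx0.407$. Letting $\rho\to0$ and then $z\to\infty$ in (\ref{eq:main}) recovers the bound $\alpha$ known under independence. The next result shows that (a) does not extend to all levels and that the exponent in (b) cannot be raised.

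\begin{theorem}\label{thm:lower}
Fix $\lambda,\rho,\alpha\in(0,1)$, $g\ge1$ and $z>0$, and suppose that
\[
\alpha\ge\alpha_z:=\frac{e^{-z^2/2}P(z)}{1-\lambda}.
\]
If all $\mu_i=0$ and each group has size $n$, then $\liminf_{n\to\infty}\FDR\ge\Phi(-z)$. Consequently, for fixed $\lambda$ and $\rho$, the supremum of the FDR over $m$, partitions and means is $\alpha^{1-\rho+o(1)}$ as $\alpha\to0$.
\end{theorem}

Since $B$ is linear in $\alpha$, it fails to be a uniform bound once $\alpha$ is small enough, for every $\lambda\in(0,1/2]$ and $\rho\in(0,0.34)$. For a concrete case take $\lambda=1/2$, $\rho=0.2$, $\alpha=10^{-10}$ and $z=6$. Then $\alpha_z=2e^{-18}\Phi(-3)<4.2\times10^{-11}$ and $\Phi(-6)>9.8\times10^{-10}$, so for all large $n$,
\[
\FDR>9.8\times10^{-10}>8.2\times10^{-10}>B(1/2,\,0.2,\,10^{-10}).
\]
The cutoff $0.01$ in (a) covers the customary levels and keeps the arithmetic short. We do not determine the smallest valid cutoff.

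\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We give the main argument first. Its auxiliary lemmas are proved in Sections~\ref{sec:null} and~\ref{sec:constants}.

Fix $z$. Let $I_0$ index the true nulls and put $G_{j0}=G_j\cap I_0$. The indicators
\[
\xi_k=\ind{sX_k+\sqrt\rho\,z<q},\qquad k\in I_0,
\]
are independent with mean $P(z)$. For $i\in G_{j0}$ set
\[
N_i=1+\sum_{k\in G_{j0}\setminus\{i\}}\xi_k,\qquad c_i=\frac{\alpha(1-\lambda)}{gN_i}.
\]
On the event $\{X_0\le z\}$, $\xi_k=1$ forces $p_k>\lambda$. On that event, therefore, $\alpha/(mw_j)\le c_i$, and $H_i$ can be rejected only if $p_i\le c_iR$. Since $V\le R$ always holds,
\[
\frac{V}{R\vee1}\le\ind{X_0>z}+\sum_{i\in I_0}\frac{\ind{p_i\le c_iR}}{R\vee1}.
\]
Taking expectations and using Lemma~\ref{lem:null} gives
\begin{equation}\label{eq:split}
\FDR\le\Phi(-z)+\frac{\alpha(1-\lambda)}{g}\sum_{j=1}^g\sum_{i\in G_{j0}}E\Bigl[\frac1{N_i}\Bigr].
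\end{equation}
Now $\xi_i$ is independent of $N_i$, and $N_i=\sum_{k\in G_{j0}}\xi_k$ when $\xi_i=1$. Hence
\begin{equation}\label{eq:binom}
P(z)\sum_{i\in G_{j0}}E\Bigl[\frac1{N_i}\Bigr]=E\Bigl[\sum_{i\in G_{j0}}\frac{\xi_i}{N_i}\Bigr]\le1.
\end{equation}
Together, (\ref{eq:split}) and (\ref{eq:binom}) prove (\ref{eq:main}).

It remains to choose $z$. If $\lambda\le1/2$ and $z\ge0$, then $q\ge0$, and log-concavity of $\Phi$ gives
\[
\frac{1-\lambda}{P(z)}\le\frac{\Phi(q)}{\Phi(q-rz)}\le\frac{\Phi(0)}{\Phi(-rz)},
\qquad\text{so that}\qquad
\FDR\le\Phi(-z)+\frac{\alpha}{2\Phi(-rz)}.
\]
For (a), take $z=2.5$, note that $\Phi(-2.5)<0.00625\le5\alpha/8$, and apply Lemma~\ref{lem:B}. For (b), take $z=\sqrt{2(1-\rho)\log(1/\alpha)}$, so that $rz=\sqrt{2\rho\log(1/\alpha)}$. Lemma~\ref{lem:tail} bounds the two terms by $\alpha^{1-\rho}/2$ and $\alpha^{1-\rho}\{1+\sqrt{\pi\rho\log(1/\alpha)}\}$ respectively. \qed

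\subsection{Bounding the contribution of one true null}\label{sec:null}

\begin{lemma}\label{lem:null}
If $i\in I_0$ and $c>0$ is a measurable function of $(X_k)_{k\notin\{0,i\}}$, then
\[
E\left[\frac{\ind{p_i\le cR}}{R\vee1}\right]\le E[c].
\]
\end{lemma}

\begin{proof}
Condition on $U=sX_0-\sqrt\rho X_i$ and on $(X_k)_{k\notin\{0,i\}}$. These variables are jointly independent of $Y_i$, so $p_i$ is still uniform, and $c$ is now a constant. Since $X_0=\sqrt\rho\,Y_i+sU$, every p-value is an increasing function of $p_i$. Every weight is non-decreasing in the p-values, so $R=R(p_i)$ is non-increasing in $p_i$.

We may assume that $A=\{p\in(0,1):p\le cR(p)\}$ is non-empty. Let $p^*$ minimize $R$ over $A$, and put $R^*=R(p^*)\ge1$. Every $p\in A$ satisfies $p\le cR^*$: if $p\le p^*$ this follows from $p^*\in A$, and if $p>p^*$ it follows from $R(p)\le R^*$. So the conditional expectation is $\int_A dp/R(p)\le cR^*/R^*=c$.
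\end{proof}

The corresponding step of \citet{ZC} conditions on $X_0$. That destroys the uniformity of $p_i$, and is the reason a supremum of tail ratios enters their proof.

\subsection{Bounding the explicit constants}\label{sec:constants}

The two lemmas of this subsection only convert (\ref{eq:main}) into the forms (a) and (b).

\begin{lemma}\label{lem:B}
For $\lambda\in(0,1/2]$ and $\rho\in(0,0.34)$,
\[
\frac{B(\lambda,\rho,\alpha)}{\alpha}\ge\frac58+\frac1{2\Phi(-2.5r)}.
\]
\end{lemma}

\begin{proof}
Concavity of $\Phi$ on $[0,\infty)$ gives $s\Phi(q/s)\le\Phi(q)=1-\lambda$. Hence $B/\alpha\ge(1+T)/2$, and it suffices to show that
\[
T\ge f(r):=\frac14+\frac1{\Phi(-2.5r)}.
\]
Note that $r<0.72$. Because $(1+s)(3+s)\ge8s^2$,
\[
\frac1{s^2D}=\frac2{3+s}-r^2=\frac12+\frac{r^2s^2}{2(1+s)(3+s)}-r^2\le\frac12-\frac{15r^2}{16}.
\]
Thus $s^2D\ge2u$, where $u=(1-15r^2/8)^{-1}$. Drop the second and fifth terms of (\ref{eq:T}), and use $1-2\rho\le s^2$ and $1+s\ge2s$ in the others. Since $\sqrt{\pi/2}>5/4$ and $\sqrt\pi>7/4$, we get
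\[
T\ge Q(r):=\tfrac54+\tfrac74u^{3/2}+r+4ru^2.
\]
Both $Q$ and $f$ are convex on $[0,0.72]$: the first is a power series in $r$ with non-negative coefficients, and the second is convex because $\Phi$ is log-concave. Three lines $\ell$ separate them, as the table shows. The tangents are computed from $Q'(r)=1+\frac{315}{32}ru^{5/2}+4u^2+30r^2u^3$, with coefficients rounded to two decimals, and the values of $f$ are rounded up.
\begin{center}
\begin{tabular}{cccccc}
\hline
$r_0$ & tangent to $Q$ at $r_0$ & $\ell(r)$ & interval & $\ell$ at endpoints & $f$ at endpoints\\
\hline
$0.2$ & $9.58r+2.44$ & $9.5r+2.4$ & $[0,\,0.36]$ & $2.40,\ 5.82$ & $2.25,\ 5.69$\\
$0.4$ & $32.76r-5.20$ & $32r-5.3$ & $[0.36,\,0.48]$ & $6.22,\ 10.06$ & $5.69,\ 8.95$\\
$0.5$ & $89.12r-31.21$ & $89r-32$ & $[0.48,\,0.72]$ & $10.72,\ 32.08$ & $8.95,\ 28.09$\\
\hline
\end{tabular}
\end{center}
In each row, $\ell$ lies below a tangent to $Q$ for $r\ge0$, and above $f$ at both endpoints of the interval. By convexity, $Q\ge\ell\ge f$ on that interval.
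\end{proof}

\begin{lemma}\label{lem:tail}
The function $\psi(x)=e^{x^2/2}\Phi(-x)$ is strictly decreasing, and
\[
\frac1{2+\sqrt{2\pi}\,x}\le\psi(x)\le\frac12\qquad\text{for } x\ge0.
\]
\end{lemma}

\begin{proof}
These are standard facts about Mills' ratio. For $Z$ standard normal,
\[
\psi(x)=\int_0^\infty e^{-xv}\phi(v)\,dv=\tfrac12E\bigl[e^{-x|Z|}\bigr],
\]
which gives the monotonicity and the upper bound. For $x\ge0$ the covariance of $|Z|$ and $e^{-x|Z|}$ is non-positive, so
\[
\frac1{\sqrt{2\pi}}=\int_0^\infty(x+v)e^{-xv}\phi(v)\,dv\le(x+E|Z|)\,\psi(x).
\]
As $E|Z|=\sqrt{2/\pi}$, this is the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Put $y=z/\sqrt\rho$ and $t=\Phi(-y)$, and condition on $X_0=x$ with $x\ge z$. The p-values are then i.i.d., and Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:ratio}
F(x):=\Pr(p_i\le t\mid X_0=x)=\Phi\Bigl(\frac{\sqrt\rho\,x-y}{s}\Bigr)\ge\Phi(-sy)=t\,e^{z^2/2}\,\frac{\psi(sy)}{\psi(y)}>t\,e^{z^2/2}.
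\end{equation}
Let $K=\#\{i:p_i\le t\}$, and realize the groups as initial segments of $g$ infinite sequences. By the strong law of large numbers, almost surely $K/m\to F(x)$ and $w_j\to P(x)/(1-\lambda)$ for each $j$. By (\ref{eq:ratio}) and $P(x)\le P(z)$,
\[
\frac{tP(x)}{1-\lambda}<\alpha_zF(x)\le\alpha F(x).
\]
So, almost surely, $K\ge1$ and $t\max_jw_j\le\alpha K/m$ for all large $n$. Then $R\ge K\ge1$, and $V/R=1$ because every hypothesis is a true null. Fatou's lemma now gives
\[
\liminf_{n\to\infty}\FDR\ge\Pr(X_0\ge z)=\Phi(-z).
\]

For the last assertion, note that $\alpha_z$ decreases continuously to $0$ on $(0,\infty)$. So each small $\alpha$ equals $\alpha_z$ for some $z$, and $z\to\infty$ as $\alpha\to0$. By the bound just proved and by (\ref{eq:main}),
\[
\Phi(-z)\le\sup\FDR\le\Phi(-z)+e^{-z^2/2}.
\]
By Lemma~\ref{lem:tail}, the logarithms of both outer expressions are asymptotic to $-z^2/2$, while
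\[
\log\alpha_z\sim-\frac{(1+r^2)z^2}{2}=-\frac{z^2}{2(1-\rho)}.
\]
Hence $\sup\FDR=\alpha^{1-\rho+o(1)}$. \qed

\medskip
Inequality (\ref{eq:ratio}) also locates the error in \citet{ZC}. Their Lemma 2 bounds $\Pr(p_i\le t\mid X_0=z)/t$, uniformly in $t$, by a quantity that is $O(z^2e^{z^2/4})$ as $z\to\infty$. But this ratio exceeds $e^{z^2/2}$ at $t=\Phi(-z/\sqrt\rho)$. That lemma is derived from their Lemma 1, which asserts, with $a=1/s$, that
\[
\Phi(ax+b)=\Phi(x)+\{(a-1)x+b\}\,\phi\Bigl(\frac{2ax+b}{a+1}\Bigr).
\]
This identity is false: as $b\to-\infty$, the left side tends to $0$ and the right side to $\Phi(x)$.

\end{document}
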